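# How Covariant Can a Learning Rule Be Without Quadratic Memory?

Claude

*Autonomous unpublished manuscript*

## Abstract

A learning rule is *first-order covariant* if, to first order, its updates do not depend on how the learned function is parameterized. Thomas, Dann and Brunskill showed that an $n\times n$ matrix built from sampled gradients gives this property exactly, and that linear-time methods approximate it. We determine how good the approximation can be. We study one-pass rules that read Gaussian gradient samples, make non-trivial progress, and must change their direction by at most $\varepsilon$, in root mean square, under each reparameterization that distorts lengths by a factor of at most two. For every memory budget between $Cn\log^2 n$ and $\varepsilon^2n^2$ bits, the necessary and sufficient number of samples is
$$n\cdot 2^{(2+o(1))\sqrt{\log_2(1/\varepsilon)}}\qquad(\varepsilon\to0).$$
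The upper bound comes from a recursive linear-time rule whose dependence on the parameterization decays faster than every power of its sampling error. The lower bound allows arbitrary computation. The same result holds for entire training runs on a two-class Gaussian classification problem.

## 1 Introduction

Consider a learning rule that is about to move its $n$ parameters along a gradient-like direction, $z_0$. The effect of this step depends on the parameterization. Natural gradient methods [1] remove the dependence, to first order, by using $G^{-1}z_0$, where $G$ is the second moment matrix of the model's gradient. Thomas, Dann and Brunskill [2] observed that $G$ need not be known accurately. If $H$ is the second moment matrix of sampled gradients that span $\mathbb R^n$, then $H^{-1}z_0$ is already exactly first-order covariant.

However, $H$ has $n^2$ entries. The alternative in [2, Section 4] is to estimate the update directly in linear time, which gives only approximate covariance. The obvious way to certify such a rule is to show that it is close to $G^{-1}z_0$ in every parameterization. Sampling error is of order $\sqrt{n/T}$ after $T$ samples, so this route reaches error $\varepsilon$ after about $n/\varepsilon^2$ samples.

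An example shows that one can do better. Split the samples into three batches. Suppose that the first and last are used by linear-time solvers, $P'$ and $P''$, and that the middle one has second moment matrix $H$. Solve with $P'$, compute the residual with $H$, and correct with $P''$. The result is $z_0$ multiplied by
$$P'+P''-P''HP'=H^{-1}-(P''-H^{-1})H(P'-H^{-1}).$$
If each batch has error $\delta$, this matrix is within $O(\delta^2)$ of the exactly covariant $H^{-1}$. Its error as an estimate of $G^{-1}$ is still of order $\delta$, but it makes almost the same error in every parameterization.

In this paper we nest this construction. Write $L=\log_2(T/n)$. For sub-Gaussian gradients and parameterizations of bounded condition number, the dependence on the parameterization falls to $2^{-L^2/4+O(L\log L)}$, using $O(L)$ stored vectors. We then prove that on Gaussian gradients no one-pass rule with $M$ bits that makes progress can improve on the constant $1/4$, until the error reaches the level $\sqrt{M+n}/n$.

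Earlier algorithms make different compromises. Invariance to the rescaling of individual features is available in linear time [3, 4], while the fully invariant method of Kotłowski [4] stores a matrix. Luo et al. [5] replace the matrix with a sketch. Agarwal et al. [6] apply an inverse Hessian using fresh samples. Ollivier [7] proves that a linear-time method tracks the natural gradient flow, with error of order the square root of the step size. Bhattacharjee et al. [8] give sample bounds that scale as $\varepsilon^{-2}$ for estimating a damped natural gradient.

Earlier memory lower bounds concern prescribed tasks, such as parity learning [9], high-precision regression [10, 11], and detecting a non-Gaussian direction [12]. The closest is that of Dagan, Kur and Shamir [13]: approximating the null vector of $n-1$ Gaussian samples, which is one particular covariant direction, takes $\Omega(n^2)$ bits. Covariance does not prescribe an answer. A rule may approximate whichever covariant function of the data it finds easiest, and our construction uses this freedom. The lower bound must therefore exclude all such functions at once. We know of no earlier bound of this kind.

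## 2 Notation and Definitions

Logarithms are base two, $n\ge2$, and $[T]=\{1,\dots,T\}$. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|v\|_G=(v^\top Gv)^{1/2}$, and $\|X\|_{L^p}=(\mathbb E\|X\|^p)^{1/p}$. The direction of a vector is $\operatorname{dir}(v)=v/\|v\|$, with $\operatorname{dir}(0)=0$. The constant $C$ may change from line to line.

Let $f(x,\theta)$ be a real-valued parameterized function, and let $\beta\in\mathbb R^n$ be the point from which a step is taken. A rule receives $Z=(z_0,z_1,\dots,z_T)$. Here $z_0$ is the uncorrected direction, a weighted combination of gradients of $f$ as in [2, Assumption 1]. The other columns are sampled gradients, $z_t=\frac{\partial f}{\partial\theta}(x_t,\beta)$. The rule sees the representation only through $Z$, and it returns a step $\Delta(Z)\in\mathbb R^n$.

Now change parameters by a map $\psi$ with invertible Jacobian, and let $A=(\frac{\partial\psi}{\partial\theta}(\beta))^{-\top}$. The rule receives $AZ$, and to first order its step equals $A^\top\Delta(AZ)$ in the old parameters. When the gradients of $f$ span $\mathbb R^n$, first-order covariance [2, Definition 4] of this step is therefore the identity
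$$A^\top\Delta(AZ)=\Delta(Z).\tag{1}$$
We call a function *exactly covariant* if it satisfies (1) for all invertible $A$ and all $Z$ of rank $n$.

**Definition 1** ($M$-Bit Rule). *An $M$-bit rule has states $s_t\in\{0,1\}^M$, with $s_0$ fixed. The state $s_t$ is a measurable function of $(t,s_{t-1},z_t,z_0,\omega)$, and $\Delta$ is a measurable function of $(s_T,z_0,\omega)$. Here $\omega$ is a random seed independent of $Z$.*

Notice that computation is free, as is access to $z_0$ and $\omega$. Following [2], we compare parameterizations on the same data and the same seed.

**Definition 2** (Defect and Alignment). *Let $z_0,\dots,z_T$ be independent $\mathcal N(0,I)$ vectors, and let $\mathcal A$ be the set of $n\times n$ matrices with all singular values in $[1/2,2]$. The defect and alignment of a rule are*
$$\operatorname{def}(\Delta)=\sup_{A\in\mathcal A}\big\|\operatorname{dir}(A^\top\Delta(AZ))-\operatorname{dir}(\Delta(Z))\big\|_{L^2},\qquad \rho(\Delta)=\frac{\mathbb E\langle\operatorname{dir}(\Delta(Z)),z_0\rangle}{\sqrt n}.$$

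This is the case $f(x,\theta)=\theta^\top x$ with Gaussian inputs. Up to $O(n^{-1/2})$, the alignment is the expected cosine between the step and $z_0$. Some condition on it is needed, since $\Delta=0$ has no defect.

## 3 How to Make a Linear-Time Rule Nearly Covariant

Fix a step size $\alpha>0$ and a batch size $m$. Let $\mathrm{Solve}_0(r)=\alpha r$. For $j\ge1$, the procedure $\mathrm{Solve}_j(r)$ has three steps:

1. Set $u=\mathrm{Solve}_{j-1}(r)$.
2. Read the next $2^jm$ samples and form $r'=r-Hu$, where $H$ is their second moment matrix. This is done by subtracting $z_t(z_t^\top u)/(2^jm)$ as each sample arrives.
3. Return $u+\mathrm{Solve}_{j-1}(r')$.

The *nested rule* is $\Delta(Z)=\mathrm{Solve}_k(z_0)$. It reads $k2^km$ samples once each, stores $O(k)$ vectors, and uses $O(n)$ arithmetic operations per sample on average. It is the Newton–Schulz iteration $P\mapsto2P-PHP$ [14], with fresh data for every occurrence of every matrix.

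Intuitively, the parameterization enters only at the bottom of the recursion, where $\alpha r$ treats a gradient as a step. Each level then multiplies the effect of this choice by roughly the sampling error at that level. The analysis does not need Gaussian data.

**Assumption 1.** *The vectors $z_1,\dots,z_T$ are i.i.d., $G=\mathbb Ez_1z_1^\top$ is invertible, and $\mathbb E\exp(\langle v,G^{-1/2}z_1\rangle^2/K^2)\le2$ for all unit vectors $v$.*

Given $\kappa\ge2$, we call $A$ *admissible* if the eigenvalues of $\alpha AGA^\top$ lie in $[1/\kappa,1]$.

**Theorem 1.** *There is a constant $C=C(K,\kappa)$ such that the following holds under Assumption 1 whenever $L=\log(T/n)\ge C$. For suitable $k\le L$ and $m$, the nested rule reads at most $T$ samples. With probability at least $1-2^Le^{-n}$, simultaneously for all $z_0$ and all admissible $A$ and $\tilde A$,*
$$\|A^\top\Delta(AZ)-G^{-1}z_0\|_G\le C\sqrt{Ln/T}\;\|G^{-1}z_0\|_G,\tag{2}$$
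$$\|A^\top\Delta(AZ)-\tilde A^\top\Delta(\tilde AZ)\|_G\le2^{-L^2/4+CL\log L}\,\|G^{-1}z_0\|_G.\tag{3}$$

**Proof.** See Appendix A. □

## 4 The Non-Existence of Substantially Better Rules

One might hope that another rule could make the defect exponentially small in $T/n$. Our main theorem shows that, with limited memory, even the constant $1/4$ in (3) cannot be improved.

**Theorem 2.** *There is an absolute constant $C$ such that, if $L=\log(T/n)\ge C$, every $M$-bit rule with $\rho(\Delta)\ge n/T$ satisfies*
$$\operatorname{def}(\Delta)+\frac{\sqrt{M+n}}{n}\ \ge\ 2^{-L^2/4-CL\log L}.$$

**Proof.** See Appendix B. □

The proof studies the correlation of the step with products $E_{t_k}\cdots E_{t_1}z_0$, where $E_t=z_tz_t^\top-I$. Covariance implies that a correlation survives the insertion of a new factor at any position we choose. Limited memory implies that only products with increasing times can contribute. A factor inserted between two others must therefore come from the time interval between them, and it lands in the same half of that interval as one of its neighbors. Repeating this confines the correlation to shorter and shorter intervals, which eventually contain too few samples to support it.

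**Corollary 1** (Sample Cost of Covariance). *There are absolute constants $C,\varepsilon_0>0$ such that the following holds when $0<\varepsilon\le\varepsilon_0$ and $Cn\log^2n\le M\le\varepsilon^2n^2$. Let $T^\star$ be the least $T$ for which some $M$-bit rule has alignment at least $1/2$ and defect at most $\varepsilon$. Then*
$$\Big|\log(T^\star/n)-2\sqrt{\log(1/\varepsilon)}\Big|\le C\log\log(1/\varepsilon).$$

**Proof.** See Appendix C. □

The cost cannot be avoided by spreading the work over many updates, as two-timescale methods do. To see this, consider a complete learning problem. Draw $u\sim\mathcal N(0,I/n)$, independent uniform labels $y_t\in\{-1,1\}$, and inputs $x_t\sim\mathcal N(y_tu,I)$. An *$M$-bit learner* reads each $(x_t,y_t)$ once, keeps $M$ bits between examples, and outputs the weight vector $\Delta$ of a linear classifier. It has a seed but is not given $u$. Its defect is as in Definition 2, with $A$ applied to every $x_t$. Its alignment is $\mathbb E\langle\operatorname{dir}(\Delta),u\rangle$.

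**Corollary 2** (Entire Training Runs). *Theorem 2 and Corollary 1 also hold for $M$-bit learners on this classification problem.*

**Proof.** See Appendix C. □

## 5 Discussion and Conclusion

First, notice that the bounds separate covariance from estimation. With a stored matrix, covariance is exact after $n$ samples. In the memory range of Corollary 1, the number of samples per parameter must grow faster than every power of $\log(1/\varepsilon)$, but it can grow more slowly than every power of $1/\varepsilon$.

Second, intermediate amounts of memory help very little. Raising $M$ from $Cn\log^2n$ to $\varepsilon^2n^2$ changes $T^\star$ by at most a power of $\log(1/\varepsilon)$. Diagonal, low-rank, sketched and Kronecker-factored preconditioners are all subject to the lower bound when they run in one pass and fit in this budget.

Lastly, the results have limits. Theorem 2 is vacuous once its right side falls below $\sqrt{M+n}/n$, and we do not know whether the same rate is optimal beyond that point. It does not cover rules that revisit samples. Theorem 1 concerns a single step with bounded condition number, and its constants are not optimized for practical use.

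In summary, we have given a linear-time rule that is far more covariant than it is accurate, and shown that its rate is optimal among one-pass rules in the range of Corollary 1.

## A Proof of Theorem 1

Replacing $Z$ by $G^{-1/2}Z$ and $A$ by $AG^{1/2}$, we may assume that $G=I$. For a large integer $c_0=c_0(K,\kappa)$, let
$$k=\lfloor L-\log L-c_0\rfloor,\qquad m=\lfloor T/(k2^k)\rfloor\ge2^{c_0}n.$$
A batch of $b\ge n$ samples satisfies $\|H-I\|\le C_K\sqrt{n/b}$ with probability at least $1-2e^{-n}$ [15, Theorem 5.39 and Remark 5.40]. There are $2^k-1$ batches. So, with the stated probability, every batch at every level $j$ satisfies
$$\|H-I\|\le\delta_j:=\frac{2^{-j/2}}{16\kappa}.$$
The rest of the proof is deterministic.

When the rule runs on $AZ$, each call applies a linear map $Q$ to its argument. Put $P=A^\top QA$. At level zero, $P=\alpha A^\top A$. At higher levels,
$$P=P'+P''-P''HP',$$
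where $P'$ and $P''$ belong to the two subcalls, and $H$ is computed from $Z$ and does not depend on $A$.

Let $e_j$ be the supremum of $\|I-P\|$ over level-$j$ calls and admissible $A$. Then $e_0\le1-1/\kappa$. Since
$$I-P=(I-P'')(I-P')+P''(H-I)P',$$
we have $e_j\le e_{j-1}^2+4\delta_j$ whenever $e_{j-1}\le1$. If $1/2\le e_{j-1}\le1-1/\kappa$, this gives $1-e_j\ge\frac54(1-e_{j-1})$. Hence $e_j\le1/2$ after $O(\log\kappa)$ levels. From then on, $e_j\le e_{j-1}/2+2^{-j/2}/8\le1/2$. It follows that $e_j\le\min(1,C2^{-j/2})$ for all $j$, and $j=k$ gives (2).

Let $d_j$ be the supremum of $\|P-\tilde P\|$, where $P$ and $\tilde P$ belong to the same level-$j$ call under two admissible matrices. Then $d_0\le1$. Also,
$$P-\tilde P=(I-P''H)(P'-\tilde P')+(P''-\tilde P'')(I-H\tilde P').$$
So $d_j\le2(e_{j-1}+2\delta_j)d_{j-1}\le C2^{-j/2}d_{j-1}$. Thus $d_k\le C^k2^{-k(k+1)/4}$, which gives (3). □

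## B Proof of Theorem 2

We write $\varepsilon=\operatorname{def}(\Delta)$, $\hat\Delta=\operatorname{dir}(\Delta(Z))$, $N=T+1$, and $k_\star=\lceil3L\rceil$. If $n<2^{L^2/2}$, the theorem follows from $\sqrt{M+n}/n\ge n^{-1/2}$. We therefore assume that $n\ge2^{L^2/2}$. As $L$ is large, $2k_\star\le n$ and $2^{k_\star+1}\le T$.

We use three standard facts. In the first two, $Y$ is an $n\times m$ standard Gaussian matrix.

- **(F1)** With probability at least $1-2e^{-a^2/2}$, all singular values of $Y$ are at most $\sqrt m+\sqrt n+a$ and at least $\sqrt m-\sqrt n-a$ [15, Corollary 5.35]. Integrating the tail gives $\|YY^\top-mI\|_{L^p}\le C\sqrt{n(n+m)}$ for $1\le p\le n$.
- **(F2)** If $m\ge n$, then $(YY^\top)^{-1/2}Y$ is uniform among matrices with orthonormal rows and is independent of $YY^\top$. For fixed $h\ne0$, the ratio $\|h\|^2/h^\top(YY^\top)^{-1}h$ has law $\chi^2_{m-n+1}$ [16].
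- **(F3)** Averaging a symmetric function of $N_1$ out of $N$ i.i.d. variables over all subsets of size $N_1$ multiplies its variance by at most $N_1/N$ [17].

We establish four properties and then combine them. The first replaces approximate covariance with closeness to an exactly covariant function. Its correlation step is a form of the inequality of Dembo, Kagan and Shepp for partial sums [18].

**Property 1** (Rounding). *There is a function $\Phi(Z,\omega)$, exactly covariant for each $\omega$, with $\|\hat\Delta-\Phi\|_{L^2}\le C(\varepsilon+n^{-1/2})$.*

*Proof.* Write $Z=RU$, where the rows of $U$ are an orthonormal basis of the row space of $Z$, chosen measurably as a function of that space. Replacing $Z$ by $AZ$ replaces $R$ by $AR$ and leaves $U$ unchanged. By (F2), $R=(ZZ^\top)^{1/2}O$, where $O$ is a uniform orthogonal matrix and $ZZ^\top,O,U$ are independent. So $R$ is independent of $U$, and $R^\top R$ has the law of $ZZ^\top$. Define
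$$F(R)=\operatorname{dir}(R^\top\Delta(RU)),\qquad h=\mathbb E[F(R)\mid U,\omega].$$

Independently of everything else, draw a uniform $n\times N$ matrix $V$ with orthonormal rows and a uniform orthogonal matrix $O'$. Let $V_1$ consist of the first $\lfloor N/2\rfloor$ columns of $V$, and set $A=O'(V_1V_1^\top)^{1/2}$. By (F1) and (F2), the singular values of $A$ lie between
$$\frac{\sqrt{\lfloor N/2\rfloor}-2\sqrt n}{\sqrt N+2\sqrt n}\ge\frac12$$
and $1$, except with probability $Ce^{-n/2}$.

Let $\mathcal E$ be the event that the singular values of $R$ lie within $2\sqrt n$ of $\sqrt N$. It has probability at least $1-2e^{-n/2}$. On $\mathcal E$, the condition number of $R$ is at most two, so multiplication by $R^\top$ increases distances between directions by a factor of at most four. Since $A$ is independent of $(Z,\omega)$,
$$\|F(R)-F(AR)\|_{L^2}\le4\varepsilon+Ce^{-n/4}.\tag{4}$$

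Next condition on $(U,\omega)$, and let $\operatorname{Var}$ denote the sum of coordinate variances. The matrix $Y=R^\top V$ is standard Gaussian by (F2). With $Y_1=R^\top V_1$, we have $(AR)^\top AR=Y_1Y_1^\top$. Averaging over $O'$ therefore gives $\mathbb E[F(AR)\mid R,V]=\varphi(Y_1)$, for a symmetric function $\varphi$ of the columns of $Y_1$.

Given $R$, the columns of $Y$ are exchangeable. So $\mathbb E[\varphi(Y_1)\mid R]$ is unchanged if $\varphi$ is first averaged over all subsets of $\lfloor N/2\rfloor$ columns. By (F3),
$$\operatorname{Var}\,\mathbb E[F(AR)\mid R]\le\tfrac12\operatorname{Var}F(AR).$$
With $a^2=\operatorname{Var}F(R)$ and $b^2=\operatorname{Var}F(AR)$, it follows that
$$\mathbb E\|F(R)-F(AR)\|^2\ge a^2+b^2-\sqrt2ab\ge a^2/2.$$
Averaging over $(U,\omega)$ and using (4), we obtain $\|F(R)-h\|_{L^2}\le C(\varepsilon+e^{-n/4})$.

Finally, let $\Gamma=\sqrt{N-n+1}\,R^{-\top}$ and $\Phi=\Gamma h$. This function is exactly covariant. Writing $F=F(R)$, we have $\hat\Delta=\operatorname{dir}(\Gamma F)$ and $\|F\|\in\{0,1\}$. Hence $\|\hat\Delta-\Gamma F\|=\big|\|F\|-\|\Gamma F\|\big|$, and
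$$\|\hat\Delta-\Phi\|\le\big|\|h\|-\|\Gamma h\|\big|+(1+2\|\Gamma\|)\|F-h\|.$$
The first term has $L^2$ norm $O(N^{-1/2})$ by (F2), since $\|h\|\le1$ and $h$ is independent of $R$. On $\mathcal E$ we have $\|\Gamma\|\le2$. Off $\mathcal E$ we use instead $\|\hat\Delta-\Phi\|\le2+\big|\|h\|-\|\Gamma h\|\big|$. □

We now introduce the test functions. Let $E_t=z_tz_t^\top-I$. For a tuple $\mathbf t=(t_1,\dots,t_k)$ of distinct elements of $[T]$, define
$$w(\mathbf t)=n^{-k-1/2}E_{t_k}\cdots E_{t_1}z_0.$$
A *word* is a list $\mathbf S=(S_1,\dots,S_k)$ of subsets of $[T]$, with $k\le k_\star$. Define
$$W(\mathbf S)=\sum_{\mathbf t}w(\mathbf t),\qquad c(\mathbf S)=\mathbb E\langle\hat\Delta,W(\mathbf S)\rangle,\qquad\sigma(\mathbf S)=\prod_{i=1}^k\Big(1+\frac{|S_i|}n\Big)^{1/2},$$
where the sum runs over tuples in $S_1\times\dots\times S_k$ with distinct entries. Notice that $c$ is additive when any $S_i$ is partitioned, and that the empty word has $c=\rho(\Delta)$.

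**Property 2** (Orthogonality). *Suppose that each $r(\mathbf t)$ is a vector function of $z_0,z_{t_1},\dots,z_{t_k}$, has mean zero in each $z_{t_i}$ when the other variables are fixed, and has $L^2$ norm at most $a$. Then $\|\sum_{\mathbf t}r(\mathbf t)\|_{L^2}\le a(k!\prod_i|S_i|)^{1/2}$. In particular,*
$$|c(\mathbf S)|\le\|W(\mathbf S)\|_{L^2}\le2\sqrt{k!}\,\prod_i(|S_i|/n)^{1/2}.\tag{5}$$

*Proof.* Two terms are orthogonal unless their tuples are permutations of each other. This proves the first claim. Since $\mathbb EE_t^2=(n+1)I$, multiplication by an independent $E_t$ multiplies the $L^2$ norm of a vector by $\sqrt{n+1}$. So $\|w(\mathbf t)\|_{L^2}=n^{-k}(n+1)^{k/2}\le2n^{-k/2}$. □

The next property is where covariance is used. It is an integration by parts identity, of the kind known as a Stein or Schwinger–Dyson identity.

**Property 3** (Insertion). *Let $0\le j\le k<k_\star$ and $\mathbf S^+=(S_1,\dots,S_j,[T],S_{j+1},\dots,S_k)$. Then*
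$$|c(\mathbf S)+c(\mathbf S^+)|\le C\,(k+2)!\;\sigma(\mathbf S^+)\,(\varepsilon+n^{-1/2}).$$

*Proof.* Let $P(Z)$ be a vector-valued polynomial. By (1) and a change of variables,
$$\mathbb E\langle\Phi(Z),P(Z)\rangle=\mathbb E\big[\langle\Phi(Z),AP(A^{-1}Z)\rangle\,\ell_A(Z)\big],$$
where $\ell_A(Z)=|\det A|^{-N}\exp\big(\frac12\sum_t(\|z_t\|^2-\|A^{-1}z_t\|^2)\big)$. Put $A=I+sB$ and differentiate at $s=0$. This is valid because $\Phi\in L^2$ and $AP(A^{-1}Z)\ell_A(Z)$ is differentiable in $L^2$ at $s=0$. We find that $\Phi$ is orthogonal in $L^2$ to
$$BP+\sum_{t=0}^T\big(\operatorname{tr}(BE_t)P-\partial_t^BP\big),\tag{6}$$
where $\partial^B_t$ differentiates along $z_t\mapsto z_t+sBz_t$. Thus $\partial_t^BE_t=Bz_tz_t^\top+z_tz_t^\top B^\top$.

Fix $\mathbf t$. Let $\Lambda=E_{t_k}\cdots E_{t_{j+1}}$ and $v=E_{t_j}\cdots E_{t_1}z_0$. Take $P=\Lambda B^\top v$, and sum (6) over the $n^2$ matrix units $B$. For every matrix $Y$,
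$$\sum_BBYB^\top=\sum_BB^\top YB=\operatorname{tr}(Y)I,\qquad\sum_BB^\top YB^\top=Y^\top,\qquad\sum_B\operatorname{tr}(BY)B^\top=Y.$$
We list all the contributions. In the one from index $t$, we abbreviate $z=z_t$, $E=E_t$, and $q=z^\top Yz-\operatorname{tr}Y$.

**(a)** The term $BP$ gives $\operatorname{tr}(\Lambda)v$.

**(b)** Each $t\in[T]$ outside $\mathbf t$ gives $\Lambda E_tv$.

**(c)** For $t=0$, write $v=Yz_0$. The contribution is $\Lambda(qI-Y)z_0$.

**(d)** For $t=t_i$ with $i\le j$, write $v=YEu$, where $Y=E_{t_j}\cdots E_{t_{i+1}}$. The contribution is
$$\Lambda\big[EYE-\operatorname{tr}(Y)zz^\top-zz^\top Y^\top\big]u=\Lambda\big[qzz^\top-zz^\top(Y+Y^\top)-YE\big]u.$$

**(e)** For $t=t_i$ with $i>j$, write $\Lambda=\Lambda'EY$, where $Y=E_{t_{i-1}}\cdots E_{t_{j+1}}$. The contribution is
$$\Lambda'\big[EYE-(z^\top Yz)I-zz^\top Y^\top\big]v=\Lambda'\big[\operatorname{tr}(Y)E+qE-zz^\top(Y+Y^\top)-YE\big]v.$$

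Exactly one of the traces displayed in (a) and (e) is the trace of an empty product. It occurs in (a) if $j=k$, and otherwise in (e) with $i=j+1$. That term equals $n\Lambda v$. Remove it and the terms (b), and let $r(\mathbf t)$ be $n^{-k-3/2}$ times what remains. Summing over $\mathbf t$ gives
$$\mathbb E\Big\langle\Phi,\;W(\mathbf S)+W(\mathbf S^+)+\sum_{\mathbf t}r(\mathbf t)\Big\rangle=0.\tag{7}$$

The remainder $r(\mathbf t)$ has mean zero in each $z_{t_i}$. Indeed, the brackets in (d) and (e) have mean zero in $z$, because $\mathbb E[qzz^\top]=\mathbb E[qE]=Y+Y^\top$. Every other dependence on a $z_{t_i}$ is linear in $E_{t_i}$.

To bound the remainder, let $\nu=n+1$. If $Y$ is a product of $p$ distinct factors $E_t$, then $\mathbb E\|Y\|_F^2=n\nu^p$. If $p\ge1$, then also $\mathbb E(\operatorname{tr}Y)^2\le2\nu^p$, because $\mathbb E\operatorname{tr}(E_tY')^2\le2\|Y'\|_F^2$ for fixed $Y'$.

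For fixed $Y$ and $u$, Gaussian moments give $\|q\|_{L^4}\le C\|Y\|_F$ and $\|zz^\top u\|_{L^4}+\|Eu\|_{L^4}\le C\sqrt n\|u\|$. So each of
$$qzz^\top u,\qquad qEu,\qquad zz^\top(Y+Y^\top)u,\qquad YEu$$
has $L^2$ norm at most $C\sqrt n\|Y\|_F\|u\|$. Similarly, $(qI-Y)z$ has $L^2$ norm at most $C\sqrt n\|Y\|_F$.

In each contribution, $Y$, $z$, and the products on either side of the bracket depend on disjoint sets of samples. Each of the at most $k+2$ remaining contributions thus has $L^2$ norm at most $Cn\nu^{k/2}$. Hence
$$\|r(\mathbf t)\|_{L^2}\le C(k+2)n^{-(k+1)/2}.$$
By (7),
$$c(\mathbf S)+c(\mathbf S^+)=\mathbb E\langle\hat\Delta-\Phi,W(\mathbf S)+W(\mathbf S^+)\rangle-\mathbb E\Big\langle\Phi,\sum_{\mathbf t}r(\mathbf t)\Big\rangle.$$
We have $\|\Phi\|_{L^2}\le C$ because $\varepsilon\le2$. Properties 1 and 2 now give the claim. □

We call a word *out of order* if, for some $1\le j<k$, every element of $S_{j+1}$ is smaller than every element of $S_j$. Intuitively, to correlate with such a word a rule must store a matrix before it knows which vector the matrix will multiply.

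**Property 4** (Order). *If $\mathbf S$ is out of order, then $|c(\mathbf S)|\le(Ck)^k\sigma(\mathbf S)\sqrt M/n$.*

*Proof.* We begin with the usual decoupling by a random partition. Color the elements of $[T]$ independently and uniformly with $k$ colors, and keep in $S_i$ only the elements of color $i$. A tuple with distinct entries survives with probability $k^{-k}$, and $\sigma$ does not increase. It therefore suffices to prove the bound $C^k\sigma(\mathbf S)\sqrt M/n$ for disjoint nonempty sets.

For such sets, let $X_i=n^{-1}\sum_{t\in S_i}E_t$. Then $W(\mathbf S)=\Lambda X_{j+1}X_jv$, where $\Lambda=X_k\cdots X_{j+2}$ and $v=X_{j-1}\cdots X_1z_0/\sqrt n$. Write $S=S_{j+1}$, $m=|S|$ and $b=\max S$. Let $\mathcal F$ be generated by $\omega$, the state $s_b$, and all $z_t$ with $t\notin S$. Put $D=\mathbb E[X_{j+1}\mid\mathcal F]$.

The output and all factors other than $X_{j+1}$ are $\mathcal F$-measurable. So $c(\mathbf S)=\mathbb E\langle\hat\Delta,\Lambda DX_jv\rangle$. Samples after time $b$ are independent of the seed and everything up to time $b$, so $D$ does not depend on them. Since $S_j$ lies after $b$, the matrix $X_j$ is independent of $(\Lambda,D,v)$. For fixed $v$, the covariance matrix of $E_tv$ is $\|v\|^2I+vv^\top$. Integrating over $X_j$ therefore gives
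$$|c(\mathbf S)|\le\frac{\sqrt{2|S_j|}}n\;\mathbb E\big[\|\Lambda\|\,\|D\|_F\,\|v\|\big].\tag{8}$$

Let $\mathcal K$ be the Kullback–Leibler divergence, in nats, of the law of $(z_t)_{t\in S}$ given $\mathcal F$ from the standard Gaussian law. Its expectation is the mutual information between these samples and $s_b$, given $\omega$ and the other samples. So $\mathbb E\mathcal K\le M$.

The average conditional second moment matrix of these samples is $I+(n/m)D$. Let $\lambda_1,\dots,\lambda_n$ be its eigenvalues. Gaussians maximize entropy at a given second moment, and $\lambda-1-\ln\lambda\ge(\lambda-1)^2/(2\max(1,\lambda))$. Hence
$$\mathcal K\ge\frac m2\sum_i(\lambda_i-1-\ln\lambda_i)\ge\frac{n\|D\|_F^2}{4(m/n+\|D\|)}.$$
Substituting into (8) and applying the Cauchy–Schwarz inequality,
$$|c(\mathbf S)|\le C\frac{\sqrt M}n\sqrt{\frac{|S_j|}n}\;\Big\|\,\|\Lambda\|\,\|v\|\,(m/n+\|D\|)^{1/2}\Big\|_{L^2}.$$
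By (F1), $\|X_i\|_{L^{2k}}\le C(1+|S_i|/n)^{1/2}$ and $\|z_0/\sqrt n\|_{L^{2k}}\le C$. By Jensen's inequality, $D$ obeys the same bound as $X_{j+1}$. Hölder's inequality with $k$ factors completes the proof. □

**The bisection.** We construct words $\mathbf S^0,\dots,\mathbf S^{k_\star}$, where $\mathbf S^k$ has length $k$. For bookkeeping only, we give a word of length $k$ two end markers, $S_0=\{1\}$ and $S_{k+1}=\{T\}$. They do not enter $W$ or $c$. We maintain two conditions:

1. There are an interval $J\subseteq[T]$, obtained from $[T]$ by $k$ halvings (as even as possible), and a position $0\le j\le k$, such that $S_j\cup S_{j+1}\subseteq J$.
2. The set inserted at step $i$ has at most $\lceil T/2^i\rceil\le n2^{L+1-i}$ elements.

The empty word satisfies both with $J=[T]$. By the second condition, every word used below has
$$\sigma\le(1+2^L)^{1/2}\prod_{i\ge1}(1+2^{L+1-i})^{1/2}\le2^{L^2/4+CL}.$$
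All the error bounds from Properties 3 and 4 are therefore at most
$$\eta:=2^{L^2/4+CL\log L}\Big(\varepsilon+\frac{\sqrt{M+n}}n\Big).$$

Given $\mathbf S^k$, insert $[T]$ between $S_j$ and $S_{j+1}$. By Property 3, this changes $|c|$ by at most $\eta$.

Partition the new set into the part before $J$, the interval $J$, and the part after $J$. If the first part is nonempty, then $1\notin J$, so $S_j$ is not a marker and the resulting word is out of order. The last part is handled in the same way, using $S_{j+1}$. By Property 4, we may replace the new set by $J$ at a cost of $2\eta$.

Now split $J$ into an early half, $J_-$, and a late half, $J_+$. Split each of the three consecutive sets $S_j,J,S_{j+1}$ accordingly. A marker is not split: the left marker can only lie in $J_-$, and the right marker only in $J_+$. This expresses $c$ as a sum of at most eight terms, indexed by triples of signs.

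A triple in which $+$ is immediately followed by $-$ gives an out-of-order word, since neither of those two positions can be a marker. These terms contribute at most $4\eta$. The remaining triples are
$$(-,-,-),\qquad(-,-,+),\qquad(-,+,+),\qquad(+,+,+).$$
Each has two adjacent equal signs. Let $\mathbf S^{k+1}$ be the word among these with the largest $|c|$. Two adjacent sets with equal signs, and the half that contains them, satisfy the first condition. The second holds because the new set is a half of $J$ and the old sets only shrink. We have shown that
$$|c(\mathbf S^k)|\le4|c(\mathbf S^{k+1})|+7\eta.$$

Iterating gives $2^{-L}\le\rho(\Delta)\le4^{k_\star}(|c(\mathbf S^{k_\star})|+3\eta)$. On the other hand, (5) gives
$$4^{k_\star}|c(\mathbf S^{k_\star})|\le2\cdot4^{k_\star}\sqrt{k_\star!}\,\prod_{i=1}^{k_\star}2^{(L+1-i)/2}=2^{-3L^2/4+O(L\log L)}\le2^{-L-1}.$$
Hence $\eta\ge2^{-CL}$. By the definition of $\eta$, this is the theorem. □

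## C Proofs of the Corollaries

**Corollary 1.** Let $\lambda=\log(1/\varepsilon)$. The conditions on $M$ imply that $M\ge n$ and $n\ge\varepsilon^{-2}$.

For the lower bound, take $T=\lfloor n2^{2\sqrt\lambda-C'\log\lambda}\rfloor$ with $C'$ a large constant. A rule that uses fewer samples can ignore the extra ones. If a rule met the requirements, the left side of Theorem 2 would be at most $(1+\sqrt2)\varepsilon$. The right side exceeds $3\varepsilon$ for small $\varepsilon$, which is a contradiction.

For the upper bound, take $T=\lceil n2^{2\sqrt\lambda+C'\log\lambda}\rceil\le n^2$. Apply Theorem 1 with $G=I$, $\alpha=1/4$ and $\kappa=16$, so that every $A\in\mathcal A$ is admissible. The failure probability is at most $ne^{-n}$. By (2), (3) and the inequality $\|\operatorname{dir}(a)-\operatorname{dir}(b)\|\le2\|a-b\|/\|a\|$, the nested rule has alignment at least $3/4$ and defect at most $\varepsilon/2$ in exact arithmetic.

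It remains to count bits. The rule may normalize its initial vector, since its output is linear in that vector. On the event of Theorem 1, for every $A\in\mathcal A$, the maps applied by all calls and all batch matrices have norm $O(1)$. So do the partial sums of the batch matrices. The output has norm $\Omega(1)$.

Stored vectors thus have norm at most $C^k$, and a rounding error grows by at most a constant factor per level on its way to the output. There are $O(T)$ vector writes, and $C^k=n^{O(1)}$ because $k\le\log n$. Fixed-point numbers with $O(\log n)$ bits, clipped on overflow, therefore reproduce the output direction to within $n^{-2}$ on this event. The $O(k)$ stored vectors take $O(n\log^2n)$ bits. □

**Corollary 2.** Given a learner, place the labels in the seed, set $u=z_0/\sqrt n$, and feed it $x_t=y_t(u+z_t)$. This is an $M$-bit rule. Replacing $Z$ by $AZ$ replaces every $x_t$ by $Ax_t$, so the rule has the same defect and alignment as the learner. Both lower bounds follow.

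For the upper bound, average $y_tx_t$ over the first half of the examples, and use the result as $z_0$. Run the nested rule on the vectors $y_tx_t$ from the second half. Except with probability $e^{-\Omega(n)}$, we have $1/2\le\|u\|\le2$ and $\|z_0-u\|\le C\sqrt{n/T}$.

Given such a $u$, Assumption 1 holds with $G=I+uu^\top$ and an absolute $K$. Every $A\in\mathcal A$ is admissible for $\alpha=1/20$ and $\kappa=80$. By (2), the output is within $C\sqrt{Ln/T}$ of $G^{-1}u=u/(1+\|u\|^2)$, which gives the alignment. The defect follows from (3), with $L$ reduced by a constant. The rounding argument is unchanged apart from one more stored vector. □
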